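# The Worst-Case Regret of Lempel–Ziv Gambling Against Finite State Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Lempel–Ziv gambling scheme for binary sequences at even odds is compared with the best $K$-state machine chosen in hindsight. For $2\le K\le n/\log^2 n$, the worst-case difference between the logarithms of their capitals after $n$ bets is shown to be

$$\frac{n}{\log (n/\log n)}\left[\log K+\log\frac{\min\{K,\log n\}}{\log K}+O(1)\right],$$

where the $O(1)$ term is bounded by an absolute constant. Thus the coefficient of $\log K$ is two for machines with fewer than $\log n$ states, and one beyond that point, where a $\log\log n$ term appears. The same formula holds against hidden Markov sources. The upper bound follows from a refinement of Ziv's inequality, and the lower bound from explicit deterministic machines and sequences.

**Index Terms**—Gambling, finite state machine, Lempel–Ziv algorithm, Ziv's inequality, redundancy, individual sequences.

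## I. INTRODUCTION

A rule for betting on a sequence is also a code for it, and each bit saved by the code doubles the capital [1]. Feder [2] used this correspondence to turn the incremental parsing algorithm of Ziv and Lempel [3] into a gambling scheme, the LZ scheme. He compared it with the best $K$-state machine for the observed sequence $x_1^n$, which multiplies the initial capital $S_0$ by $2^{n[1-H^{\mathrm{FS},K}(x_1^n)]}$. His main result [2, Theorem 4] is that the LZ capital satisfies

$$S_n\ge S_0\,2^{n[1-H^{\mathrm{FS},K}(x_1^n)-\delta]},\tag{1}$$

with $\delta=O(\log\log n/\log n)$ for fixed $K$, uniformly in the sequence.

This rate comes from Ziv's inequality [4], [5]. Its proof groups the phrases by initial state and by length, and pays about $\log K+\log\log n$ bits per phrase. The same rate is still used in recent work [6]. For a fixed memoryless or Markov source the redundancy is known to be $O(1/\log n)$ [7]–[9], but the constants depend on the source, whereas the machine in (1) depends on the sequence. A uniform $O(1/\log n)$ bound for fixed $K$ is known for a different algorithm, multilevel pattern matching [10]. In the other direction, Gańczorz [11] showed that a wide family of parsing methods must lose order $k/\log n$ per symbol against the empirical entropy of order $k$. This corresponds to order $\log K/\log n$.

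In this correspondence we determine the best $\delta$ in (1), to within $O(1/\log n)$, simultaneously for all $2\le K\le n/\log^2n$. In particular, if $K\to\infty$ within this range, then

$$\delta\sim\frac{\log K+\min\{\log K,\ \log\log n\}}{\log n}.\tag{2}$$

So the $\log\log n$ term in Ziv's inequality is necessary when $K\ge\log n$, and for fewer states it is replaced by a second $\log K$.

The two terms of (2) have different origins. At the start of a phrase, the state can hold $\log K$ bits about the coming letters, which the LZ scheme has to pay for. Inside a phrase, the state can serve as a clock that schedules a run of perfectly predictable letters where the phrase is due to end. The LZ scheme then also pays for the exact point of the run at which the phrase ends, and the machine does not.

These results concern the LZ scheme. Mixture schemes, which are much more expensive when they range over all machines, have far smaller regret for fixed $K$ [12].

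The main theorem is stated in Section II. The refinement of Ziv's inequality and the upper bound are proved in Section III, and the matching sequences are constructed in Section IV. Section V concludes.

## II. FINITE STATE GAMBLING: DEFINITIONS AND MAIN RESULT

Words are binary, $|w|$ is the length of $w$, and $w^-$ is $w$ without its last letter. Logarithms are to base 2, $a_+=\max\{a,0\}$, and all constants in $O(\cdot)$ are absolute.

### A. The Gambling Schemes

A gambling scheme is a probability assignment $P$ on words, with $P(w)=P(w0)+P(w1)$ and value 1 at the empty word. Its capital after $x$ is $S_02^{|x|}P(x)$.

A *$K$-state machine*, as in [2], stakes the fraction $f(s_i,x_i)$ on $x_{i+1}=0$, where $s_{i+1}=g(s_i,x_i)$ and $x_0=0$. The quantity $nH^{\mathrm{FS},K}(x_1^n)$ is the minimum of $-\log P(x_1^n)$ over all such machines.

A *$K$-state source* is given by an initial distribution and two nonnegative $K\times K$ matrices $W_0,W_1$ whose sum is stochastic. The probability of $w=w_1\cdots w_j$ from state $s$ is

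$$P_s(w)=(W_{w_1}\cdots W_{w_j}\mathbf 1)_s .$$

These are the hidden Markov sources. They also give the expected capital of gamblers with random state transitions. A source is *deterministic* if its initial state is fixed and the current state and letter determine the next state.

A $K$-state machine is a $2K$-state source, with state $(s_i,x_i)$. Conversely, a deterministic source with $K-1$ states is a $K$-state machine, the extra state serving as $s_0$.

Incremental parsing cuts $x$ into phrases, each being the shortest word that has not yet been a phrase. The LZ scheme $Q$ gives the $j$th complete phrase conditional probability $1/(j+1)$ [2, proof of Theorem 3]. If there are $c$ complete phrases, an incomplete last phrase has conditional probability at least $1/(c+2)$. Hence

$$\log (c+1)!\le-\log Q(x)\le\log(c+2)!\,.\tag{3}$$

### B. The Regret

Let $\Delta(n,K)$ be the maximum of $\log[P(x)/Q(x)]$ over all $K$-state machines $P$ and all $x$ of length $n$. The best uniform $\delta$ in (1) is $\Delta(n,K)/n$. Define $\Delta^*(n,K)$ in the same way over $K$-state sources. Put

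$$\mu=\log\frac n{\log n},\qquad\theta=\log K,\qquad\kappa=\min\{K,\log n\},\qquad G=\theta+\log\frac\kappa\theta .$$

For $2\le K\le n$ we have $\kappa\ge\theta\ge1$, so $\theta\le G\le2\theta$. Doubling $K$ changes $G$ by $O(1)$.

**Theorem 1:** For $2\le K\le n/\log^2n$, both $\Delta(n,K)$ and $\Delta^*(n,K)$ are equal to

$$\frac n\mu\,\big[G+O(1)\big].\tag{4}$$

Relation (2) is immediate from (4). Bounded values of $n$ are absorbed in the $O(1)$ term, so we assume from now on that $n$ is large.

## III. THE UPPER BOUND

### A. Counting Probable Words

Fix a $K$-state source and let $F(w)=\sum_sP_s(w)$. Then $F(w)=F(w0)+F(w1)$, and the sum of $F$ over any prefix-free set is at most $K$.

Call a nonempty word $w$ *expected* if $F(w)\ge\frac78F(w^-)$, and *unexpected* otherwise. Of the two words $u0$ and $u1$, call the one with the smaller value of $F$ *light*, taking $u1$ in a tie. A light word with $F>0$ is unexpected. A word of given length is determined by the lengths of its light prefixes.

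Counts of probable words, as in the first lemma, are familiar from the analysis of a fixed source [8], [9].

**Lemma 1:** For $t>0$, at most $8K/t$ unexpected words $u$ have $F(u)\ge t$.

*Proof:* The unexpected words with $t\le F(u)<\frac87t$ form a prefix-free set, so there are at most $K/t$ of them. Apply this with $t(8/7)^i$ in place of $t$, and sum over $i\ge0$. □

The next lemma is a martingale estimate of the upcrossing type. It bounds the number of confident and successful bets that a gambler makes while the capital is still small.

**Lemma 2:** For every probability assignment $P$ and every $a>0$,

$$\sum_{v:\ P(v)\ge\frac34P(v^-)}\min\{P(v),\,a2^{-|v|}\}\le32\,[1+\ln(1+a)].$$

*Proof:* Let $S(v)=2^{|v|}P(v)$, so that $S(u)$ is the average of $S(u0)$ and $S(u1)$. The function

$$\Phi(S)=(S+a)\ln(S+a)-S\ln S-a\ln a$$

is nonnegative on $[0,\infty)$. It satisfies $-\Phi''(S)=a/[S(S+a)]$ and $\Phi(1)\le1+\ln(1+a)$. Put

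$$E(u)=\Phi(S(u))-\tfrac12\big[\Phi(S(u0))+\Phi(S(u1))\big]\ge0 .$$

By telescoping, $\sum_u2^{-|u|}E(u)\le\Phi(1)$.

Let $v$ contribute a nonzero term to the sum in the lemma, and write $u=v^-$ and $S=S(u)$. The values $S(u0),S(u1)$ are $S\pm\eta$ with $S/2\le\eta\le S$. Since $-\Phi''$ is decreasing,

$$E(u)\ge\frac{S^2}8\cdot\frac a{2S(2S+a)}\ge\frac{\min\{2S,a\}}{64}\ge\frac{\min\{S(v),a\}}{64}.$$

The term of $v$ is therefore at most $32\cdot2^{-|u|}E(u)$. Each $u$ arises from at most one such $v$. □

**Lemma 3:** Let $t,\Lambda,R>0$ and $\Gamma=1+\ln(1+t2^\Lambda/K)$. Consider the nonempty words with $|w|\le\Lambda$ and $F(w)\ge t$.

a) There are at most $3K\Gamma/t$ of them.

b) At most $(K/t)(8+1792K\Gamma/R)$ of them have $R$ or more light prefixes.

*Proof:* There are at most $\min\{2^j,K/t\}$ such words of length $j$. The terms with $2^j\le K/t$ add up to at most $2K/t$. At most $1+(\log(t2^\Lambda/K))_+$ terms remain, and a) follows.

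For b), Lemma 1 accounts for the unexpected words. Let $w$ be expected and let $u$ be a light prefix of $w$. Then $w=uv$ with $v$ nonempty. Let $F_q(u)$ be the probability of emitting $u$ and arriving in state $q$, summed over all initial states. Then

$$F(u)=\sum_qF_q(u),\qquad F(w)=\sum_qF_q(u)P_q(v),\qquad F(w^-)=\sum_qF_q(u)P_q(v^-).$$

The states with $P_q(v)<\frac34P_q(v^-)$ contribute at most $\frac34F(w^-)\le\frac67F(w)$ to $F(w)$. The other states contribute at least $t/7$. So some $q$ satisfies

$$P_q(v)\ge\tfrac34P_q(v^-),\qquad F(u)P_q(v)\ge t/7 .$$

Now fix $q$ and $v$. By Lemma 1 there are at most $56KP_q(v)/t$ choices for $u$. Since $|u|\le\Lambda-|v|$, there are also at most $2^{\Lambda-|v|+1}$ choices. With $a=t2^\Lambda/K$, the number of choices is therefore at most

$$\frac{56K}t\min\{P_q(v),\,a2^{-|v|}\}.$$

Sum over $v$ by Lemma 2, and then over $q$. There are at most $1792K^2\Gamma/t$ pairs $(w,u)$, and each expected word counted in b) occurs in at least $R$ of them. □

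### B. A Refinement of Ziv's Inequality

**Theorem 2:** Let $x$ be a concatenation of $c\ge2$ distinct nonempty words, with $|x|\le n$. Put $m=\log c$, $\ell=n/c$ and $D=\ell-m+4$. Then $D\ge1$, and every $K$-state source satisfies

$$\log P(x)\le-c\log c+c\log A+O(c),\qquad A=K\left(1+D\min\Big\{1,\frac{K\ell}{m^2}\Big\}\right).\tag{5}$$

The usual form of the inequality has $K\ell$ in place of $A$.

*Proof:* Let the words be $w_1,\dots,w_c$. At most $c2^{-(m-i)}$ of them have length $i$, so $\sum_j(m-|w_j|)_+\le3c$. Hence

$$0\le\sum_j(|w_j|-m)_+\le c(\ell-m+3).\tag{6}$$

In particular $D\ge1$.

Write $\beta=\min\{1,K\ell/m^2\}$. For $y\ge0$, we count the words with $F(w_j)\ge t$, where $t=2^yA/c$. Put $\lambda=2^{y/4}$ and $\Lambda=m+\lambda D$. By (6), at most $c/\lambda$ words are longer than $\Lambda$. For the others we use Lemma 3, in which

$$\frac Kt=\frac{c2^{-y}}{1+\beta D},\qquad\frac{t2^\Lambda}K=2^{y+\lambda D}(1+\beta D),\qquad\Gamma=O(\lambda D).$$

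If $\beta=1$, part a) bounds their number by $O(c2^{-y}\lambda)$.

If $\beta<1$, take $R=m^2/(32\Lambda)$. Since $\Lambda\le5\lambda\ell$, we have $K\Gamma/R=O(\lambda^2\beta D)$. When $R\le1$, we have $\Gamma\le K\Gamma/R$, and part a) gives the bound $O(c2^{-y}\lambda^2)$.

When $R>1$, part b) gives the same bound for the words with at least $R$ light prefixes. The number of words of length at most $\Lambda$ with fewer light prefixes is at most $\Lambda(e\Lambda/R)^R$. Here $\Lambda<m^2$, and with $\xi=\Lambda/m\ge1$,

$$R\log\frac{e\Lambda}R=\frac m{32\xi}\log(32e\xi^2)\le\frac m4 .$$

So there are $O(\sqrt c)$ such words.

In all cases, $O(c2^{-y/4}+\sqrt c)$ of the words have $\log[cF(w_j)/A]\ge y$. None does when $y>m$, because $F\le K\le A$. Integrating over $y\in[0,m]$ gives

$$\sum_j\Big(\log\frac{cF(w_j)}A\Big)_+=O(c).$$

Finally, $P(x)\le\prod_j\max_sP_s(w_j)\le\prod_jF(w_j)$. □

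### C. Proof of the Upper Bound in Theorem 1

Since $\Delta(n,K)\le\Delta^*(n,2K)$, it suffices to bound $\Delta^*(n,K)$ by (4) for $2\le K\le n$. Apply Theorem 2 to the $c$ complete phrases of $x$. Dropping an incomplete phrase can only increase $P$, so (3) gives

$$\log\frac{P(x)}{Q(x)}\le\frac n\ell\,[\log A+O(1)].\tag{7}$$

*Case $\ell\le2\mu$.* Here $m\ge\mu-1$, so $\ell\ge\mu-4$ by (6). Let $z=\theta(\ell-\mu)_+/\mu$. Then

$$\ell\ge\mu(1+z/\theta)-4,\qquad D\le z\mu/\theta+5,\qquad\beta=O(\kappa/\mu).$$

Consequently $A=O\big(K(\kappa/\theta)(1+z)\big)$. For an absolute constant $C$, the bracket in (7) is at most $G+C+z$. Since $G\ge\theta$, this is at most $(G+C)(1+z/\theta)$. Thus (7) is at most

$$\frac n\mu\,(G+C)\,[1+O(1/\mu)],$$

which has the form (4) because $G=O(\mu)$.

*Case $2\mu<\ell\le\mu^2$.* Here $m\ge\mu/2$. With $\xi=\ell/\mu>2$ we have $A=O(K^2\xi^2)$. So (7) is at most

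$$\frac n\mu\cdot\frac{2\theta+2\log\xi+O(1)}\xi\le\frac n\mu\,[\theta+O(1)].$$

*Case $\ell>\mu^2$.* Here $A=O(K\ell)$, and (7) is $O(n/\mu)$. □

The initial state was arbitrary, so the bound also applies to the blocked scheme of [2, Theorem 5], which restarts every $n$ letters. After any whole number of blocks, its growth rate falls short of that of any $K$-state machine by at most $[G+O(1)]/\mu$.

## IV. THE LOWER BOUND

We construct a deterministic source $P$ with at most $K-1$ states, and a word $x$ with $|x|\le n$, such that

$$\log\frac{P(x)}{Q(x)}\ge\frac n\mu\,[G-O(1)].\tag{8}$$

This suffices for both $\Delta$ and $\Delta^*$. Indeed, after any word of positive probability, some letter has conditional probability at least as large under $P$ as under $Q$. So $x$ can be extended to length $n$ without decreasing the ratio.

The same observation shows that both regrets are nonnegative. This proves the lower bound when $K$ is bounded, and we may assume that $K$ exceeds a large absolute constant.

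### A. The Source for $K\le n^{1/4}$

Let $c$ be an integer in $[n/(3\mu),\,n/\mu]$, to be fixed later. Then $m=\log c=\mu+O(1)$. Put

$$L=\Big\lceil\frac\kappa\theta\Big\rceil,\qquad k=\Big\lfloor\log\frac K{10L}\Big\rfloor,\qquad N_0=\frac{8c}{2^kL^2},\qquad B=\min\Big\{\Big\lfloor\frac K5\Big\rfloor,\lfloor\log N_0\rfloor\Big\}.$$

We have $L\le1+\kappa/\theta$ and $k\le\theta\le\frac14\log n$. For large $K$ these give $k\ge0$ and

$$B\ge L+2k+3.\tag{9}$$

Let $r\ge1$ be the largest integer with $r2^{rB}\le N_0$. Let $b\ge0$ be the largest integer with $N:=r2^{rB+b}\le N_0$. Then $b\le B$ and $N>N_0/2$. Moreover,

$$L+(r-1)(L+k+3)=O(\mu/\theta).\tag{10}$$

For $r=1$ this is clear. If $r\ge2$, then $B=\lfloor K/5\rfloor$, so $r=O(\mu/K)$, while $L+k+3=O(K/\theta)$.

The source works in *rounds*, each with three parts:

1. A flag, which is 1 with probability $1/(r+1)$.
2. Fair bits, called *free letters*. There are $B$ of them if the flag is 0, and $B+b$ if it is 1.
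3. The forced word $0^L1\alpha0$, where $\alpha$ consists of the last $k$ free letters.

The rare long round allows $N$ to be tuned to within a factor of two for every $n$. There are four kinds of states.

- The *hub* precedes the flag.
- A *free state* records the number $j\ge1$ of free letters still to come, and the part of $\alpha$ already read. There are at most $2B+2^k$ of these.
- A *waiting state* $(\alpha,i)$, with $1\le i\le L$, has forced continuation $0^i1\alpha0$. There are $2^kL$ of these.
- A *closing state* is a nonempty suffix $\gamma$ of some word $1\alpha0$, and has forced continuation $\gamma$. There are fewer than $3\cdot2^k$ of these.

The total is at most $1+2B+(L+4)2^k\le K-1$. Transitions on letters of probability zero are arbitrary.

To each state $q$ we attach a *signature* $z_q$, which leads from $q$ to the hub, and a weight $\omega(q)\le2B$.

| State $q$ | $z_q$ | $\omega(q)$ |
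|---|---|---|
| waiting, $(\alpha,i)$ | $0^i1\alpha0$ | $0$ |
| free, $j$ letters to come | $1^j0^L1\alpha0$ | $j$ |
| closing $\gamma$, or hub ($\gamma$ empty) | $\gamma\,0\,1^B0^L1^{k+1}0$ | $2B$ |

In the second row, $\alpha$ is the stored part completed by ones. In all cases,

$$P_q(z_q)\ge2^{-\omega(q)},\qquad|z_q|\le L+k+2+\omega(q).\tag{11}$$

**Lemma 4:** No signature is a prefix of the signature of another state.

*Proof:* A signature in the first two rows has the form $1^j0^i1\alpha0$, with $j\ge0$ and $1\le i\le L$. Any extension of it reveals $j$, $i$ and $\alpha$, and hence the state. In the third row, the first occurrence of $1^B$ starts at position $|\gamma|+2$, because $|\gamma|\le k+2<B$. So any extension reveals $\gamma$.

Suppose that $1^j0^i1\alpha0$ and a third-row signature agree on their common length. Then $j\le|\gamma|\le k+2$. By (9), the length $p=j+i+k+2$ of the first word is at most $B+1$. Also $p\ge|\gamma|+2$. This is clear if $|\gamma|\le k+1$; otherwise $\gamma$ starts with 1, so $j\ge1$. At position $p$ the first word therefore has a 0 and the second a 1, a contradiction. □

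### B. The Sequence for $K\le n^{1/4}$

Start at the hub and run $r$ rounds, exactly one of which has flag 1. Stop just after the last free letter. Call the resulting word a *stem*. There are $N$ stems, each of probability at least $1/(eN)$. Their common length $h$ satisfies

$$h\le\log N+1+(r-1)(L+k+3).$$

Let $T$ be the set of all prefixes, including the empty one, of the words $y0^{L-1}$ with $y$ a stem. Order $T$ lexicographically, with each word preceding its extensions. Note that $|T|\ge NL$.

The *list* of state $q$ consists of the nonempty proper prefixes of $z_q$, in order of length, followed by the words $z_qv$, $v\in T$, in order. By (10), (11) and $\log N\le m+3-k$, every word $w$ in this list satisfies

$$P_q(w)\ge\frac{2^{-\omega(q)}}{eN},\qquad|w|\le\omega(q)+\mu+O(\mu/\theta).\tag{12}$$

In particular, $h$, $B$ and all these lengths are $O(\mu)$.

We generate $x$ phrase by phrase, starting at the hub. When the source is in state $q$, we append the first word in the list of $q$ that has not yet been a phrase, and let the source read it. Every nonempty proper prefix of this word occurs earlier in the list, and so has been a phrase. The appended word is therefore exactly the next phrase of the incremental parsing. This rule is a form of rotor walk [13].

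**Lemma 5:** The rule produces $c$ phrases without exhausting any list. The weights of the states in which these phrases start add up to $O(c)$.

*Proof:* First consider the first $\tau$ words of $T$. Each stem is immediately followed by its $L-1$ extensions. So all these words are prefixes of $y0^{L-1}$ with $y$ among the first $U$ stems, for some $U\le\tau/L+2$.

A *head* is a stem with its last $B$ letters removed. The stems with a given head are consecutive, and their last $B$ letters run through $\{0,1\}^B$ in binary order. Call a word *low* if it has a head as a prefix, and *high* otherwise. Read from the hub, a low word ends in a free state or a waiting state. Among the low words under consideration:

- at most $\lceil U/2^j\rceil$ end in a free state with $j$ letters to come, and this requires $j\le B$;
- at most $\lceil U/2^k\rceil$ end in any one given state.

The second statement holds for waiting states, and for free states with $j<k$, because each subtree of the last $k$ free letters meets such a state once. For $j\ge k$ it follows from the first statement.

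The high words are prefixes of the first $V=\lceil U/2^B\rceil$ heads. At most $h$ of them are prefixes of the $V$th head. For any other one, all the heads extending it are among the first $V$. In the prefix tree of the heads, it lies at most $L+k+3$ steps above a head or a branching node. The tree spanned by $V$ heads has at most $2V$ nodes of these two kinds. By (9), the number of high words is thus at most

$$2(L+k+4)V+h\le4B2^{-B}U+O(\mu).$$

Now suppose that at most $c$ phrases have been produced. By Lemma 4, a word $z_qv$ lies in no list but that of $q$. The words $v$ used with $z_q$ therefore form an initial segment of $T$. The corresponding values $U_q$ satisfy $\sum_qU_q\le c/L+2K$.

Call a phrase *exceptional* if it is a proper prefix of a signature, or is $z_qv$ with $v$ high. The number of exceptional phrases is at most

$$4B2^{-B}c/L+O(K\mu).\tag{13}$$

Since $B\ge2k+4$, we have $4B2^{-B}\le2^{-k}$. Hence the number of phrases ending in any given state is at most

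$$\frac{2c}{2^kL}+O(K\mu)\le\frac{3c}{2^kL},$$

where we used $2^kL\le K\le n^{1/4}$. The number starting in that state is larger by at most one, so it is less than

$$\frac{4c}{2^kL}=\frac{N_0L}2<|T|.$$

Thus no list is exhausted.

Finally, the weights of the end states of the nonexceptional phrases add up to at most

$$\sum_{j=1}^Bj\left(\frac{c/L+2K}{2^j}+K\right)=O(c).$$

The exceptional phrases contribute at most $2B$ times (13), which is also $O(c)$. The first start state adds $2B$. □

By (12) and Lemma 5, there is an absolute constant $C_1$ such that

$$|x|\le c\mu(1+C_1/\theta),\qquad-\log P(x)\le c\,[m-k-2\log L+O(1)].$$

Now fix $c=\lfloor n/(\mu+C_1\mu/\theta)\rfloor$. For large $K$ this lies in the permitted interval, and $|x|\le n$. By (3), $-\log Q(x)\ge c(m-\log e)$. Also

$$k+2\log L\ge\log K+\log L-O(1)\ge G-O(1).$$

Therefore

$$\log\frac{P(x)}{Q(x)}\ge c\,[G-O(1)]\ge\frac n\mu\,[G-O(1)],$$

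where the last step uses $G\le2\theta$. This proves (8) for $K\le n^{1/4}$.

### C. The Range $n^{1/4}<K\le n/\log^2n$

Here $G=\log K+O(1)$, and the boundary effect alone suffices. We use Euler circuits of de Bruijn type, in the spirit of [11].

Let $M$ be the largest integer with $\sum_{j<M}j2^j\le n$, so that $M=\mu+O(1)$. Let $k=\lfloor\log K\rfloor-C_2$, where the constant $C_2\ge5$ is large enough that $M-k\ge\log M$. This is possible because $K\le n/\log^2n$. For $2\le j\le M$, put $k_j=\max\{1,k-M+j\}$. Then $1\le j-k_j\le M-k$.

Regard each word of length $j$ as an edge from its prefix of length $k_j$ to its suffix of length $k_j$. This graph is balanced and strongly connected. It therefore has an Euler circuit starting at $v_j$, where $v_j=0^{k_j}$ for even $j$ and $v_j=1^{k_j}$ for odd $j$.

Write down the words 0 and 1, and then the circuits for $j=2,\dots,M$. Stop at the last complete word that fits within $n$ letters. This list is the incremental parsing of the resulting word $x$. Its size satisfies

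$$c\ge\max\{n/M-1,\ 2^M-2\}.$$

The source uses two states for the first two letters, and then enters the circuit for $j=2$. From then on it records:

- the current length $j$, and the number $p<j$ of letters read in the current word;
- those of the first $k_j$ letters of the word that are still to come;
- those of the last $k_j$ letters that have already been read.

At the end of a word it thus knows the first $k_j$ letters of the next one. It gives probability 1 to known letters and $1/2$ to the others, with one exception: at $p=0$ it gives probability $1/n$ to the letter it does not predict. On reading that letter it moves to length $j+1$ and $p=1$, with prefix $v_{j+1}$. Along $x$, this happens exactly at the changes of circuit.

The number of states for length $j$ is

$$\sum_{p<j}2^{(k_j-p)_++(p-j+k_j)_+}\le4\cdot2^{k_j}+j\,2^{(2k_j-j)_+}.$$

Summing over $j$ and using $M2^{k-M}\le1$, we find at most $10\cdot2^k+O(M^2)\le K-1$ states in all. Moreover,

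$$-\log P(x)\le c(M-k)+M\log n+O(1),\qquad-\log Q(x)\ge c\,[M-O(1)].$$

Hence

$$\log\frac{P(x)}{Q(x)}\ge c\,[k-O(1)]-O(\log^2n)\ge\frac n\mu\,[\log K-O(1)].$$

This proves (8) and completes the proof of Theorem 1. □

## V. SUMMARY AND CONCLUSION

The worst-case regret of binary Lempel–Ziv gambling against $K$-state machines has been determined to within $O(n/\log n)$ for $2\le K\le n/\log^2n$. In units of $n/\log(n/\log n)$, it is

- $2\log K-\log\log K+O(1)$ for $K\le\log n$;
- $\log K+\log\log n-\log\log K+O(1)$ for $K\ge\log n$.

Hidden or random state transitions change it only within the error term. The refined Ziv inequality (5) applies to every parsing into distinct words, not only to incremental parsing.

The bounded term in (4) has not been determined. For small fixed $K$ the theorem therefore gives only the upper bound $O(n/\log n)$; it gives the exact order once $K$ exceeds an absolute constant. The extremal machines and sequences depend on $n$, and it remains open how much can be lost at all large $n$ along a single infinite sequence.
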